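\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\zs}{z^{\mathrm{s}}}
\newcommand{\sat}{\operatorname{sat}}

\begin{document}
\title{A speed limit for adaptive tracking of nonlinear systems along their steady-states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive tracking schemes based on local linear models come with guarantees if the closed loop moves slowly enough. This paper determines how slowly.
An unknown system with $m$ inputs and a $\kappa$-Lipschitz Jacobian starts at an open-loop stable steady-state. It has to follow a feasible reference curve of length $\ell$ while staying within distance $\rho$ of the corresponding steady-states, which may be unstable.
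The linearizations are assumed to be uniformly stabilizable and detectable and to have uniformly nonsingular steady-state equations, with known bounds.
We present an input-output scheme that needs $O(m+\ell/\rho+m\kappa\ell)$ steps, independently of the numbers of states and outputs. It tolerates small bounded noise and converges exponentially without noise.
For long curves, at least $m$ states, and sufficiently loose bounds, we prove that no controller improves this worst-case time by more than a factor $O(\log 2m)$, or by more than a constant factor if $\kappa\rho\log 2m\leq1$.
The lower bound also holds for randomized controllers with exact state measurements.
\end{abstract}

\section{Introduction}
A nonlinear system can be controlled without a global model by fitting a linear model to recent measurements and updating it as the operating point changes.
In model predictive control (MPC), this has been done directly in~\cite{berberich2}, using the Fundamental Lemma~\cite{coulson,willems}, and indirectly in~\cite{source}, using least-squares identification.
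Both works build on the model-based scheme of~\cite{berberich1}.
They prove practical stability, provided that the closed loop is persistently exciting and moves slowly enough along the steady-state manifold.
Neither says how slowly, and~\cite{source} leaves the computation of the relevant bounds open.
The question matters because both schemes need data windows that are longer than the state dimension, and the system may barely move during one window.
It is not clear whether this cost belongs to the schemes or to the problem.

Several other lines of work are related.
Control-based continuation follows branches of unstable equilibria in experiments~\cite{barton,sieber}, typically with stabilizing gains that are supplied by the user.
Slow motion along steady-states is a standard tool for known models~\cite{coron}.
The adaptive MPC scheme of~\cite{koehler} needs no excitation, but it requires a linear parametrization and, for unstable systems, small uncertainty.
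For unknown linear systems, stabilization from scratch can incur transients that are exponential in the state dimension~\cite{chen}, while the number of samples can be bounded in terms of the unstable modes under additional conditions~\cite{hu,zhang}.
Limits of feedback for unknown scalar Lipschitz systems are given in~\cite{xie}.
To the best of our knowledge, the time needed to steer an unknown nonlinear system between distant steady-states has not been characterized.

In this paper, we show that this time is of order
\begin{align}\label{eq:law}
\frac{\ell}{\rho}+m\,\kappa\,\ell ,
\end{align}
up to a factor of at most $\log 2m$, which disappears if $\kappa\rho\log2m\leq1$.
Here, $\ell$ is the length of the reference curve, $\rho$ is the admissible distance from the steady-states, $\kappa$ is the Lipschitz constant of the Jacobian, and $m$ is the number of inputs.
This is a worst-case statement for long curves and at least $m$ states.
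It concerns systems that start at a stable steady-state and whose linearizations satisfy known, sufficiently loose bounds on stabilizability, detectability, and regularity of the steady-states.
The hidden constants depend only on these bounds.
Thus, each distance $1/\kappa$ costs on the order of $m$ steps of learning, and the state dimension does not enter.
Our scheme attains~\eqref{eq:law} from input-output data, without an order bound and without assuming controllability, observability, or persistence of excitation (PE).
The lower bound applies to all controllers.

The scheme uses established ideas: the velocity form of gain scheduling~\cite{kaminer}, coprime factorizations~\cite{nett}, frozen-time analysis~\cite{zames}, and the alternation of closed-loop identification and redesign~\cite{lee,vandenhof}.
The main work lies in a redesign step whose bounds neither depend on the system order nor deteriorate when the step is repeated.
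The lower bound uses the idea of~\cite{chen} that a rotation-invariant random matrix amplifies unexplored directions.
In our setting, the controller may also retreat, revisit known points, and cancel noise-free errors exactly, so an additional construction is needed to force it into such a direction.

Section~\ref{sec:prelim} states the problem and the identification step, and Section~\ref{sec:scheme} describes the scheme.
The upper and lower bounds are proven in Section~\ref{sec:analysis}.
Section~\ref{sec:example} compares the result with the guarantee of~\cite{source} on an example, and Section~\ref{sec:conclusion} discusses limitations.

\textit{Notation:}
We write $\|\cdot\|$ for the Euclidean and the spectral norm, $(a,b)$ for vertical stacking, and $e_j$ for the unit vectors.
A sequence $G_0,G_1,\dots$ is identified with the formal power series $G=\sum_kG_kq^k$ in the delay $q$, and $[G]_L:=\sum_{k<L}G_kq^k$.
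For $\mu\in(0,1]$, the norm $\|G\|_\mu:=\sum_k\mu^{-k}\|G_k\|$ is submultiplicative.
For vector sequences, $\|s\|_2^2:=\sum_k\|s_k\|^2$, so that $\|Gs\|_2\leq\|G\|_1\|s\|_2$.

\section{Preliminaries}\label{sec:prelim}
We first formulate the steering problem (Section~\ref{subsec:setup}) and then explain what is identified (Section~\ref{subsec:id}).

\subsection{Problem setup}\label{subsec:setup}
The system is
\begin{align}\label{eq:sys}
x_{t+1}=f(x_t,u_t)+w_t,\qquad y_t=h(x_t,u_t)+v_t,
\end{align}
where $x_t\in\R^n$, $u_t\in\R^m$, $y_t\in\R^p$ with $p\geq m$, and the noise is arbitrary subject to $\|(w_t,v_t)\|\leq\delta$.
We abbreviate $z_t:=(x_t,u_t)$.
The maps $f$, $h$ and the order $n$ are unknown, and $u_t$ may depend on the outputs up to time $t-1$.
The regulated output is $Ey_t$ with $E=[I_m\ \,0]$. The other outputs are additional measurements.

We are given a $1$-Lipschitz reference curve $r:[0,\ell]\to\R^m$ that ends at the desired setpoint, e.g., a line segment.
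It is feasible in the sense that there is an unknown curve $\zs=(x^{\mathrm{s}},u^{\mathrm{s}})$ with
\begin{align}
f(\zs(\theta))=x^{\mathrm{s}}(\theta),\qquad Eh(\zs(\theta))=r(\theta),\qquad\theta\in[0,\ell].
\end{align}
The system starts at $z_{-1}=\zs(0)$, and $u_{-1}$ is known.
For $\rho>0$, let $\cT$ be the union of the closed balls of radius $\rho$ around the points $\zs(\theta)$.
A controller \emph{completes the transfer in time $T$} if, for every admissible noise sequence,
\begin{align}\label{eq:spec}
z_t\in\cT\ \text{ for all }t\geq0,\qquad\|z_t-\zs(\ell)\|\leq\rho\ \text{ for all }t\geq T.
\end{align}
Such a controller respects all state and input constraints that the steady-states satisfy with margin $\rho$.

\subsection{System identification}\label{subsec:id}
The controller chooses an artificial setpoint $r(\theta_t)$, with $\theta_{-1}=0$.
To eliminate the unknown steady-states, we work with increments.
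With $y_{-2}:=y_{-1}$, let
\begin{align*}
\nu_t&:=u_t-u_{t-1},&\eta_t&:=\big(y_{t-1}-y_{t-2},\;Ey_{t-1}-r(\theta_{t-1})\big),\\
\zeta_t&:=(x_t-x_{t-1},\eta_t),&s_t&:=(\nu_t,\eta_t),\qquad\chi_t:=(\zeta_t,\nu_t).
\end{align*}
We denote the three blocks of $\zeta_t$ by $\zeta^1_t,\zeta^2_t,\zeta^3_t$.
The signal $s_t$ is measured, and $\eta_t$ is available when $u_t$ is chosen.

Fix $\theta\in[0,\ell]$ and let $\left[\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right]$ be the Jacobian of $(f,h)$ at $\zs(\theta)$.
Then
\begin{align}\label{eq:inc}
\zeta_{t+1}=\cA\zeta_t+\cB\nu_t+\omega_t,\qquad\eta_t=\cC\zeta_t,
\end{align}
where this equation defines the residual $\omega_t$ and
\begin{align*}
\cA=\begin{bmatrix}A&0&0\\C&0&0\\EC&0&I\end{bmatrix},\qquad
\cB=\begin{bmatrix}B\\D\\ED\end{bmatrix},\qquad
\cC=\begin{bmatrix}0&I&0\\0&0&I\end{bmatrix}.
\end{align*}
A \emph{nominal trajectory} is a signal $s$ generated by~\eqref{eq:inc} with $\zeta_0=0$ and $\omega=0$.
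Equivalently, $s=P\nu$ with $P:=(I,\;q\cC(I-q\cA)^{-1}\cB)$.

A \emph{local controller} is a series $K=[K^\nu\ \,K^\eta]$ with $m$ rows and invertible $K^\nu_0$.
It determines $\nu_t$ from
\begin{align}\label{eq:ctrl}
\sum_{k=0}^{t}K_ks_{t-k}=d_t,
\end{align}
where $d$ is a probing signal.
Time in~\eqref{eq:ctrl} is counted from the instant at which $K$ is started, so earlier values of $s$ are discarded.
The nominal closed-loop response from $d$ to $s$ is
\begin{align}
G=G(K,\theta):=P(KP)^{-1}.
\end{align}
It satisfies $KG=I$, and $GKs=s$ for every nominal trajectory $s$.
Hence, $G$ parametrizes all nominal trajectories and serves as a multi-step predictor.

We identify $G$ by an \emph{experiment} of length $N=mL$.
The setpoint is held fixed, and we apply $d_{(j-1)L}=\alpha e_j$ for $j=1,\dots,m$ and $d_t=0$ otherwise.
The estimate is the polynomial $\hat G$ with coefficients
\begin{align}\label{eq:est}
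\hat G_k:=\frac1\alpha\begin{bmatrix}s_k&s_{L+k}&\cdots&s_{(m-1)L+k}\end{bmatrix},\qquad k=0,\dots,L-1.
\end{align}

\section{Adaptive tracking via repeated identification and redesign}\label{sec:scheme}
The scheme computes a new local controller from $\hat G$ in two steps.
First, for $a\in\R^m$, it solves the optimal control problem
\begin{align}\label{eq:ocp}
\underset{g_0,\dots,g_{L-1}\in\R^m}{\text{minimize}}\ \|\hat Gg\|_2^2\qquad\text{subject to}\quad g_0=K^\nu_0a,
\end{align}
where $K$ is the controller used in the experiment.
This problem asks for the cheapest predicted trajectory that begins with the input increment $a$.
The optimal trajectory is linear in $a$, and we denote it by $\hat G^\circ a$.
Second, the scheme finds an output feedback that approximately produces these trajectories, by solving
\begin{align}\label{eq:design}
\underset{K^+:\ \deg K^+<M}{\text{minimize}}\ \big\|K^+[\hat G^\circ]_M-I\big\|_\mu\qquad\text{subject to}\quad\|K^+\|_\mu\leq\gamma.
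\end{align}
Problem~\eqref{eq:ocp} is a least-squares problem and~\eqref{eq:design} is a semidefinite program.
Their sizes do not depend on $n$.
Algorithm~\ref{alg} alternates between this redesign and a motion of the setpoint.

\begin{algorithm}[ht]
\caption{Adaptive tracking scheme}\label{alg}
\textbf{Offline:} Choose $\mu,\gamma,M,L,N_{\mathrm{w}},\alpha,\beta,\Delta$ as specified in Section~\ref{sec:analysis}.
\begin{enumerate}
\item Restart the current controller $K$, run an experiment, and compute~\eqref{eq:est}.
In the first cycle, apply $u_t=u_{-1}+d_t$ instead of~\eqref{eq:ctrl} and use $K^\nu_0=I$.
\item Solve~\eqref{eq:ocp} and~\eqref{eq:design}. Set $K:=K^+$ and start it with $d=0$.
\item Increase $\theta_t$ by $\beta$ per step (less in the last step) until it has grown by $\Delta$ or has reached $\ell$.
\item If $\theta_t=\ell$, keep $K$ running forever. Otherwise, keep it running for $N_{\mathrm{w}}$ steps with constant $\theta_t$ and return to 1.
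\end{enumerate}
\end{algorithm}

As in~\cite{berberich2,source}, the closed loop follows an artificial steady-state, and the model is computed from the last $N$ samples only.
In contrast to these works, there is no receding-horizon optimization, and constraints are enforced by staying in $\cT$.

\section{Theoretical analysis}\label{sec:analysis}
The upper bound rests on two observations.
A local controller remains stabilizing over a distance of order $1/\kappa$.
At the end of this distance, its response still decays at a known rate, so $m$ pulses determine it accurately, however large $n$ is.
For the lower bound, we let the dynamics change in an unknown way over short stretches of the curve, each of which has to be sampled on the order of $m$ times.

Section~\ref{subsec:ass} contains the assumptions and Section~\ref{subsec:local} the analysis of a single controller.
The main results follow in Sections~\ref{subsec:upper} and~\ref{subsec:lower}.

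\subsection{Technical assumptions and definitions}\label{subsec:ass}
The numbers $\Gamma\geq1$, $\lambda\in[1/2,1)$, $\kappa>0$, and $\rho>0$ are known to the controller.

\begin{assumption}\label{ass:smooth}
The curve $\zs$ is $\Gamma$-Lipschitz. The map $(f,h)$ is continuously differentiable, and its Jacobian is $\kappa$-Lipschitz on $\cT$.
\end{assumption}

\begin{assumption}\label{ass:lin}
For every $\theta\in[0,\ell]$, the Jacobian at $\zs(\theta)$ has norm at most $\Gamma$ and satisfies the following.
\begin{enumerate}
\item[(a)] The matrix $S:=\left[\begin{smallmatrix}A-I&B\\EC&ED\end{smallmatrix}\right]$ is invertible with $\|S^{-1}\|\leq\Gamma$.
\item[(b)] There are matrices $F$, $H$ of norm at most $\Gamma$ such that $\|(A+BF)^k\|\leq\Gamma\lambda^k$ and $\|(A+HC)^k\|\leq\Gamma\lambda^k$ for all $k\geq0$.
\end{enumerate}
\end{assumption}

Part (a) is the usual tracking condition, compare~\cite[Assumption 1]{source}.
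Part (b) quantifies stabilizability and detectability. The gains $F$ and $H$ are unknown and may depend on $\theta$.

\begin{assumption}\label{ass:start}
At $\theta=0$, it holds that $\|A^k\|\leq\Gamma\lambda^k$ for all $k\geq0$.
\end{assumption}

Assumption~\ref{ass:start} is needed only for the first experiment. Further along the curve, the steady-states may be unstable.
All three assumptions concern the true system, and none concerns the closed-loop data.

Until the end of Section~\ref{subsec:upper}, a \emph{constant} is a positive number that depends only on $\Gamma$ and $\lambda$.
The letter $c$ denotes constants that may change from line to line.

We record two consequences of the assumptions.
Suppose that $z_{t-1}$ and $z_t$ lie in a ball in $\cT$ on which the Jacobian differs by at most $\varepsilon$ from the one used in~\eqref{eq:inc}.
Since $z_t-z_{t-1}$ is a subvector of $\chi_t$, the first two blocks of $\omega_t$ together have norm at most $\varepsilon\|\chi_t\|+2\delta$.
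The third block equals $E$ times the second, minus $r(\theta_t)-r(\theta_{t-1})$. Therefore,
\begin{align}\label{eq:omega}
\|\omega_t\|\leq2\varepsilon\|\chi_t\|+|\theta_t-\theta_{t-1}|+4\delta.
\end{align}
Next, suppose that $\tilde z:=z_t-\zs(\theta_t)$ satisfies $\|\tilde z\|\leq\min\{\rho,1/(\kappa\Gamma)\}$.
The vector $(\zeta^1_{t+1}-w_t,\,\zeta^3_{t+1}-Ev_t)=(f(z_t)-x_t,\,Eh(z_t)-r(\theta_t))$ differs from $S\tilde z$, with $S$ taken at $\theta_t$, by at most $\kappa\|\tilde z\|^2/2\leq\|\tilde z\|/(2\Gamma)$. Hence,
\begin{align}\label{eq:dist}
\|z_t-\zs(\theta_t)\|\leq2\Gamma\big(\|\zeta_{t+1}\|+\delta\big).
\end{align}

Finally, we call a local controller $K$ \emph{$b$-stabilizing at $\theta$} if $\|K\|_\mu\leq b$ and $\|G(K,\theta)\|_\mu\leq b$, where $\mu$ is fixed by the next lemma.

\subsection{Properties of the local controllers}\label{subsec:local}
The first lemma describes the response that problem~\eqref{eq:ocp} approximates.

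\begin{lemma}\label{lem:ideal}
Suppose Assumptions~\ref{ass:smooth}--\ref{ass:start} hold. There are constants $\mu\in[1/2,1)$ and $\gamma\geq1$ such that the following holds for every $\theta$.
\begin{enumerate}
\item[(i)] There are $\cF$, $\cH$ of norm at most $c$ such that $\cA_F:=\cA+\cB\cF$ and $\cA_H:=\cA+\cH\cC$ satisfy $\|\cA_F^k\|,\|\cA_H^k\|\leq c\mu^{2k}$.
\item[(ii)] The nominal trajectory with $\nu_0=a$ and least $\|s\|_2$ has the form $G^\circ a$. There is $K^\circ$ with $K^\circ G^\circ=I$, and both $X=G^\circ$ and $X=K^\circ$ satisfy $\|X-[X]_k\|_\mu\leq\gamma\mu^k$ for all $k\geq0$.
\item[(iii)] At $\theta=0$, there is a $\gamma$-stabilizing $K^{\mathrm{ol}}$ with $(K^{\mathrm{ol}})^\nu_0=I$ and
\[G(K^{\mathrm{ol}},0)=\big((1-q)I,\;q(1-q)Y,\;qEY\big),\qquad Y:=D+qC(I-qA)^{-1}B.\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Choose
\[
\cH=\begin{bmatrix}AH&0\\CH&0\\ECH&-I\end{bmatrix},\quad\text{so that}\quad
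\cA_H^k=\begin{bmatrix}A\\C\\EC\end{bmatrix}(A+HC)^{k-1}\begin{bmatrix}I&H&0\end{bmatrix},\quad k\geq1.
\]
Thus, $\|\cA_H^k\|\leq c\lambda^k$.
For $\omega=0$, the variable $(\tilde x,\tilde u):=S^{-1}(\zeta^1,\zeta^3)$ obeys
\begin{align}\label{eq:similar}
\tilde x_{t+1}=A\tilde x_t+B\tilde u_t,\qquad\tilde u_{t+1}=\tilde u_t+\nu_t,
\end{align}
as one checks by multiplying with $S$.
Choosing $\nu_t$ such that $\tilde u_{t+1}=F\tilde x_{t+1}$ gives $\|\chi_t\|\leq c\lambda^t\|\zeta_0\|$.
Hence,~\eqref{eq:inc} is stabilizable and detectable, and the linear-quadratic problem with cost $\|s\|_2^2$ has optimal value at most $c\|\zeta_0\|^2$.
Its optimal feedback $\nu=\cF\zeta$ therefore satisfies $\|\cF\|\leq c$.

Along optimal trajectories, $\zeta_{t+1}=\cA_H\zeta_t+\cB\nu_t-\cH\eta_t$ yields $U(\zeta_0):=\|\zeta\|_2^2\leq c'\|\zeta_0\|^2$ with a constant $c'>1$.
Consequently, $U(\zeta_1)=U(\zeta_0)-\|\zeta_0\|^2\leq(1-1/c')U(\zeta_0)$.
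This proves (i) with $\mu^2=\max\{\lambda,\sqrt{1-1/c'}\}$.

(ii) The optimal trajectory applies $\cF$ from time $1$ on. The usual observer-based formulas~\cite{nett} read
\begin{align*}
G^\circ&=(I,0)+q(\cF,\cC)(I-q\cA_F)^{-1}\cB,\\
K^\circ s&=\nu-\cF\hat\zeta,\qquad\hat\zeta:=q(I-q\cA_H)^{-1}(\cB\nu-\cH\eta).
\end{align*}
On nominal trajectories $\hat\zeta=\zeta$, so $K^\circ G^\circ=I$.
The $k$-th coefficients of both series are bounded by $c\mu^{2k}$, which gives the claim for a large constant $\gamma$.

(iii) Let $K^{\mathrm{ol}}s:=\nu+[0\ \,I]S^{-1}(\hat\zeta^1,\hat\zeta^3)$.
By~\eqref{eq:similar}, $K^{\mathrm{ol}}P=(1-q)^{-1}I$.
Thus, $G(K^{\mathrm{ol}},0)=(1-q)P$, which is the stated series.
Its norm is bounded by a constant due to Assumption~\ref{ass:start}, and that of $K^{\mathrm{ol}}$ due to (i). Enlarge $\gamma$ accordingly.
\end{proof}

Assumptions~\ref{ass:smooth}--\ref{ass:start} remain in force in the following three lemmas.
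The first shows that input-output bounds control the unmeasured state.

\begin{lemma}\label{lem:lin}
There are constants $c_0$ and $\varepsilon_0$ such that the following holds.
If $K$ is $4\gamma$-stabilizing at $\theta$, then every solution of~\eqref{eq:inc}, \eqref{eq:ctrl} satisfies
\begin{align}\label{eq:cl}
\chi=T_d\,d+T_\omega(\zeta_0+q\omega),\qquad\|T_d\|_\mu,\|T_\omega\|_\mu\leq c_0,
\end{align}
and the rows of $T_d$ that belong to $s$ form $G(K,\theta)$.
If $K$ is $2\gamma$-stabilizing at $\theta$ and $\kappa|\theta'-\theta|\leq\varepsilon_0$, then $K$ is $4\gamma$-stabilizing at $\theta'$.
\end{lemma}
\begin{proof}
Let $s':=(\cF,\cC)(I-q\cA_F)^{-1}(\zeta_0+q\omega)$.
Then $s-s'$ is a nominal trajectory, so $s-s'=GK(s-s')$. This gives
\[
s=Gd+(I-GK)s',\qquad\zeta=(I-q\cA_H)^{-1}\big(\zeta_0+q\omega+q\cB\nu-q\cH\eta\big),
\]
and~\eqref{eq:cl} follows from Lemma~\ref{lem:ideal}(i).
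The nominal loop at $\theta'$ is~\eqref{eq:inc} at $\theta$ with $\zeta_0=0$ and $\omega=\Omega\chi$, for a matrix with $\|\Omega\|\leq2\kappa\Gamma|\theta'-\theta|$.
Its response is $\chi=(I-qT_\omega\Omega)^{-1}T_dd$.
For small $\varepsilon_0$, a Neumann series gives $\|G(K,\theta')-G(K,\theta)\|_\mu\leq c\varepsilon_0\leq2\gamma$.
\end{proof}

Moving the setpoint thus degrades the bound from $2\gamma$ to $4\gamma$.
The redesign restores it, with the same decay rate $\mu$, although the estimate is accurate only in the unweighted norm.
The reason is that $G^\circ$ does not depend on the previous controller.

\begin{lemma}\label{lem:design}
There are constants $M\in\mathbb{N}$ and $\varepsilon_1$ such that the following holds.
If $K$ is $4\gamma$-stabilizing at $\theta$, $\|\hat G-G(K,\theta)\|_1\leq\varepsilon_1$, and $\mu^L\leq\varepsilon_1$, then~\eqref{eq:ocp} has a unique minimizer and every minimizer $K^+$ of~\eqref{eq:design} is $2\gamma$-stabilizing at $\theta$.
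\end{lemma}
\begin{proof}
\textbf{1) Optimal response}\\
Let $G=G(K,\theta)$, $\|a\|=1$, and $\varepsilon_1\leq1/(8\gamma)$.
From $KG=I$, we have $\|g\|_2\leq4\gamma\|Gg\|_2$ and hence
\begin{align}\label{eq:rel}
\|\hat Gg-Gg\|_2\leq4\gamma\varepsilon_1\|Gg\|_2
\end{align}
for all square-summable $g$.
In particular,~\eqref{eq:ocp} is strictly convex. Let $\hat g$ be its minimizer.
The sequence $g^\circ:=KG^\circ a$ satisfies $Gg^\circ=G^\circ a$, $g_0^\circ=K^\nu_0a$, and $\|g^\circ-[g^\circ]_L\|_2\leq4\gamma^2\mu^L$.
Comparing $\hat g$ with the feasible point $[g^\circ]_L$ and using~\eqref{eq:rel} twice yields $\|G\hat g\|_2\leq\|G^\circ a\|_2+c\varepsilon_1$.

The signal $G\hat g$ belongs to the affine set of square-summable nominal trajectories with $\nu_0=a$, whose element of least norm is $G^\circ a$. By orthogonality and $\|G^\circ a\|_2\leq\gamma$,
\[
\|G\hat g-G^\circ a\|_2^2=\|G\hat g\|_2^2-\|G^\circ a\|_2^2\leq c\varepsilon_1.
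\]
Together with~\eqref{eq:rel}, this shows $\|\hat G^\circ_k-G^\circ_k\|\leq c\sqrt{\varepsilon_1}$ for all $k$.

\textbf{2) New controller}\\
Let $M$ be the least integer with $\gamma^2\mu^M\leq1/16$, and choose $\varepsilon_1$ so small that
\[
\|[\hat G^\circ]_M-G^\circ\|_\mu\leq\gamma\mu^M+cM\mu^{-M}\sqrt{\varepsilon_1}\leq\frac1{8\gamma}.
\]
Then $[K^\circ]_M$ is feasible for~\eqref{eq:design} with cost at most $1/8+1/16$.
Therefore, $\|K^+G^\circ-I\|_\mu\leq3/16+1/8\leq1/2$, and $K^+G^\circ$ has an inverse of norm at most $2$.
Its constant coefficient $(K^+)^\nu_0$ is thus invertible, and $G(K^+,\theta)=G^\circ(K^+G^\circ)^{-1}$ has norm at most $2\gamma$.
\end{proof}

We now return to the nonlinear system. Let $\bar\rho:=\min\{\rho,1/\kappa\}$ and $\sigma:=(1+\mu)/2$.

\begin{lemma}\label{lem:nl}
There are constants $\varepsilon_2\leq1$ and $\varepsilon_3\leq\min\{\varepsilon_0,1\}$ such that the following holds with $\beta:=\varepsilon_3\bar\rho$.
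Let $K$ be $4\gamma$-stabilizing at $\theta$ and applied to~\eqref{eq:sys}, with time counted from its start.
Suppose that $\|z_{-1}-\zs(\theta_{-1})\|\leq\varepsilon_2\bar\rho$ and, for all $t\geq0$,
\[
\kappa|\theta_t-\theta|\leq\varepsilon_3,\qquad\max\{\|\zeta_0\|,\,\|d_t\|,\,|\theta_t-\theta_{t-1}|,\,\delta\}\leq\beta.
\]
Define $W_0:=\|\zeta_0\|+\|d_0\|$ and $W_{t+1}:=\sigma W_t+\|d_{t+1}\|+|\theta_t-\theta_{t-1}|+4\delta$. Then, for all $t\geq0$,
\begin{align}\label{eq:nl}
\|\chi_t\|\leq c_0W_t,\qquad\|z_t-\zs(\theta_t)\|\leq2\Gamma(c_0W_{t+1}+\delta)\leq\varepsilon_2\bar\rho.
\end{align}
\end{lemma}
\begin{proof}
Choose $\varepsilon_2$ and then $\varepsilon_3$ such that
\[
2\Gamma\varepsilon_2\leq1,\qquad6c_0\varepsilon_2\leq\sigma-\mu,\qquad2\Gamma\Big(\frac{6c_0}{1-\sigma}+1\Big)\varepsilon_3\leq\varepsilon_2.
\]
Since $W_t\leq6\beta/(1-\sigma)$, the last inequality in~\eqref{eq:nl} holds. Moreover, $c_0W_t$ and $\Gamma\beta$ are at most $\varepsilon_2\bar\rho/2$.
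By~\eqref{eq:cl}, $\|\chi_t\|\leq c_0V_t$, where $V_0:=W_0$ and $V_{t+1}:=\mu V_t+\|d_{t+1}\|+\|\omega_t\|$.

We show by induction that $V_t\leq W_t$ and $\|z_{t-1}-\zs(\theta_{t-1})\|\leq\varepsilon_2\bar\rho$, which holds for $t=0$.
If it holds for $t$, then $\|z_t-z_{t-1}\|\leq c_0W_t$ and $\|\zs(\theta_t)-\zs(\theta_{t-1})\|\leq\Gamma\beta$.
Hence, $z_{t-1}$ and $z_t$ lie in the ball of radius $2\varepsilon_2\bar\rho\leq\min\{\rho,1/(\kappa\Gamma)\}$ around $\zs(\theta_t)$.
On this ball, the Jacobian differs from that at $\zs(\theta)$ by at most $2\varepsilon_2+\Gamma\varepsilon_3\leq3\varepsilon_2$.
By~\eqref{eq:omega},
\[
V_{t+1}\leq(\mu+6c_0\varepsilon_2)W_t+\|d_{t+1}\|+|\theta_t-\theta_{t-1}|+4\delta\leq W_{t+1}.
\]
Now~\eqref{eq:dist} gives the bound on $z_t$ in~\eqref{eq:nl} and completes the induction.
\end{proof}

\subsection{Upper bound on the transfer time}\label{subsec:upper}
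We run Algorithm~\ref{alg} with $\mu,\gamma,M,\beta$ from the above lemmas and with
\begin{align}\label{eq:par}
\Delta:=\frac{\varepsilon_3}{\kappa},\qquad
\alpha:=\varepsilon_4\min\Big\{\rho,\frac1{\kappa\sqrt m}\Big\},\qquad
\bar\delta:=\frac{\varepsilon_4\alpha}{\sqrt m}.
\end{align}
Further, $L$ and $N_{\mathrm{w}}$ are the least positive integers with $16\gamma\mu^L\leq\varepsilon_1$ and $\sigma^{N_{\mathrm{w}}}\beta\leq\bar\delta$.

\begin{theorem}\label{thm:upper}
There are $\varepsilon_4,\bar c>0$, depending only on $\Gamma$ and $\lambda$, such that the following holds.
Suppose Assumptions~\ref{ass:smooth}--\ref{ass:start} are satisfied and
\[
\delta\leq\bar\delta=\varepsilon_4^2\min\Big\{\frac{\rho}{\sqrt m},\frac1{\kappa m}\Big\}.
\]
Then Algorithm~\ref{alg} completes the transfer in a time
\begin{align}\label{eq:upper}
T\leq\bar c\Big(m+\frac\ell\rho+m\kappa\ell\Big),
\end{align}
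and, for all $t\geq T$,
\begin{align}\label{eq:conv}
\|z_t-\zs(\ell)\|\leq\bar c\,\big(\sigma^{t-T}\bar\rho+\delta\big).
\end{align}
\end{theorem}
\begin{proof}
In Steps 1--4, the constants $c$ do not depend on $\varepsilon_4\leq1$, which we choose small enough for the finitely many requirements below.
We claim that every experiment, performed at some $\theta$ and with time counted from its start, satisfies
\begin{align}
\|z_t-\zs(\theta)\|+\|\zeta_{t+1}\|&\leq c\alpha,\label{eq:exp1}\\
\|s_t-(Gd)_t\|&\leq c(\kappa\alpha^2+\bar\delta)\label{eq:exp2}
\end{align}
for $0\leq t<N$, where $G=G(K,\theta)$ for a controller $K$ that is $4\gamma$-stabilizing at $\theta$.

\textbf{1) First experiment}\\
Here, $u_t=u^{\mathrm{s}}(0)+d_t$.
As long as $\|z_t-\zs(0)\|\leq\rho$, the deviations of $x_{t+1}$ and $y_t$ from their steady-state values obey the linearized equations with input $d_t$, up to errors of size $\kappa\|z_t-\zs(0)\|^2/2+\delta$.
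Also, $\|x_0-x^{\mathrm{s}}(0)\|\leq\delta\leq\alpha$.
If all errors before time $t$ are at most $2\alpha$, Assumption~\ref{ass:start} gives $\|z_t-\zs(0)\|\leq c\alpha$.
For small $\varepsilon_4$, this is at most $\rho$ and the error at time $t$ is again at most $2\alpha$.
By induction,~\eqref{eq:exp1} holds and all errors are at most $c\kappa\alpha^2+\delta$.
Consequently, $\|y_t-h(\zs(0))-(Yd)_t\|\leq c(\kappa\alpha^2+\delta)$.
This is also true for $t=-2,-1$, with $(Yd)_t=0$.
By Lemma~\ref{lem:ideal}(iii),~\eqref{eq:exp2} holds with $K=K^{\mathrm{ol}}$.

\textbf{2) Identification bound}\\
Consider any experiment that satisfies the claim.
Let $\Sigma$ be the $m\times m$ matrix with $\Sigma e_1=0$ and $\Sigma e_{j+1}=e_j$.
If $s$ were equal to $Gd$, then~\eqref{eq:est} would give $\hat G_k=\sum_{i\geq0}G_{k+iL}\Sigma^i$.
By~\eqref{eq:exp2} and~\eqref{eq:par}, each of the $m$ columns of $\hat G_k$ deviates from this by at most $c\varepsilon_4/\sqrt m$.
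Since $\|\Sigma\|\leq1$, we obtain
\[
\|\hat G-G\|_1\leq2\sum_{k\geq L}\|G_k\|+cL\varepsilon_4\leq8\gamma\mu^L+cL\varepsilon_4\leq\varepsilon_1
\]
for small $\varepsilon_4$.
By Lemma~\ref{lem:design}, $K^+$ is $2\gamma$-stabilizing at $\theta$.

\textbf{3) Motion of the setpoint}\\
By~\eqref{eq:exp1} and $\bar\delta\leq\alpha\leq\varepsilon_4\bar\rho$, Lemma~\ref{lem:nl} applies to $K^+$ during Steps 3 and 4 of the algorithm.
In particular, $z_t\in\cT$.
Let $\theta'$ be the value at which the motion ends, and let $t_1$ be the first time after the last increment.
Then
\begin{align}\label{eq:decay}
W_t\leq c(\sigma^{t-t_1}\beta+\delta),\qquad t\geq t_1.
\end{align}
The constant here does not depend on earlier cycles, because we only used $W_{t_1}\leq6\beta/(1-\sigma)$.
If $\theta'=\ell$, then~\eqref{eq:nl} and~\eqref{eq:decay} give~\eqref{eq:spec} and~\eqref{eq:conv}, with $T$ being the instant $t_1$.

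\textbf{4) Next experiment}\\
If $\theta'<\ell$, the next experiment starts at $t_1+N_{\mathrm{w}}$. We count time from this instant.
The quantities $\zeta_0$ and $z_{-1}$ are not affected by the restart, so~\eqref{eq:nl} and~\eqref{eq:decay} yield $\|\zeta_0\|+\|z_{-1}-\zs(\theta')\|\leq c\bar\delta$.
By Lemma~\ref{lem:lin}, $K^+$ is $4\gamma$-stabilizing at $\theta'$.
Thus, Lemma~\ref{lem:nl} applies at $\theta'$ with $W_t\leq c\alpha$, which proves~\eqref{eq:exp1} and $z_t\in\cT$.
We may now use~\eqref{eq:omega} with $\varepsilon=c\kappa\alpha$ to get $\|\omega_t\|\leq c\kappa\alpha^2+4\delta$.
Then~\eqref{eq:cl} gives~\eqref{eq:exp2}, and the claim follows by induction over the cycles.

\textbf{5) Total time}\\
There are at most $1+\ell/\Delta$ cycles.
Since $\beta/\bar\delta\leq m/\varepsilon_4^2$, we have $N_{\mathrm{w}}\leq cm$. Therefore,
\[
T\leq\frac\ell\beta+\Big(1+\frac\ell\Delta\Big)(mL+N_{\mathrm{w}}+1),
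\]
which implies~\eqref{eq:upper}.
\end{proof}

Theorem~\ref{thm:upper} gives exact exponential convergence for $\delta=0$.
Its constants are built from finitely many sums, products, and geometric series, and $\bar c$ and $1/\varepsilon_4$ can be bounded by polynomials in $\Gamma$ and $1/(1-\lambda)$.
If the linearizations along the curve were known, one could use $K^\circ$ in each cycle, omit the experiments, and wait only a constant number of steps.
The same proof would then give a time of order $1+\ell/\rho+\kappa\ell$.
The factor $m$ in~\eqref{eq:upper} is therefore due to learning. We show next that it cannot be avoided.

\subsection{Lower bounds}\label{subsec:lower}
In this section, $r(\theta)=\theta e_1$, and $c$ denotes absolute constants.

\begin{theorem}\label{thm:lower}
There is an absolute constant $\Gamma_0$ such that the following holds.
Let $\Gamma\geq\Gamma_0$, $n,p\geq m$, $\delta=0$, $\ell\geq2\rho+\Gamma_0\log(2m)/\kappa$, and
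\begin{align}\label{eq:lower}
T<\frac1{\Gamma_0}\Big(\frac\ell\rho+\frac{m\kappa\ell}{1+\min\{\kappa\rho,1\}\log2m}\Big).
\end{align}
Consider any causal controller, which may be randomized and may use $x_0,\dots,x_t$ to choose $u_t$.
Then there is a system satisfying Assumptions~\ref{ass:smooth}--\ref{ass:start} for which, with probability at least $1/2$, either $\|z_T-\zs(\ell)\|>\rho$ or $\|x_t\|\to\infty$.
\end{theorem}
\begin{proof}
Let $k:=\lfloor(m-1)/2\rfloor$.
It suffices to construct systems with $2k+1$ states and inputs and with $y=x$.
A remaining input is attached to a decoupled regulated state $x_{t+1}=u_t$, remaining states obey $x_{t+1}=0$, and remaining outputs are zero.

\textbf{1) Construction}\\
Let $\rho_0:=\min\{\rho,c_1/\kappa\}$, where $c_1\geq1$ is an absolute constant chosen in Step 2.
Let $\sat$ be a smooth radial saturation with $\sat(a)=a$ for $\|a\|\leq2\rho_0$ and $\|\sat(a)\|\leq\min\{\|a\|,3\rho_0\}$.
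We choose it such that, in every dimension, its first and second derivatives are bounded by $c$ and $c/\rho_0$.
Write $x=(x^0,\xi)$ and $u=(u^0,u')$ with $\xi,u'\in\R^{2k}$.
The first state is rate-limited:
\[
x^0_{t+1}=x^0_t+\sat(u^0_t-x^0_t).
\]
If $\|z_T-\zs(\ell)\|\leq\rho$, then $x^0_T\geq\ell/2$, and hence
\begin{align}\label{eq:trivial}
T\geq\frac{\ell}{6\rho_0}.
\end{align}
For $m\leq2$, where $\xi$ is absent, this bound and Step 2 prove the theorem.
Let now $k\geq1$ and
\[
\epsilon:=\frac{\rho_0}{8k^2},\qquad i_0:=\lceil\log_2(32k^2)\rceil,\qquad\Lambda:=\max\Big\{\frac{c_1}\kappa,\;3\rho_0(i_0+1)\Big\}.
\]
For large $\Gamma_0$, we have $\ell\geq40\Lambda$.
The \emph{cells} $[5j\Lambda,5(j+1)\Lambda)$, $j=1,\dots,J$, with $J:=\lfloor\ell/(10\Lambda)\rfloor-1\geq\ell/(20\Lambda)$, lie in $[0,\ell/2)$.
A \emph{visit} to cell $j$ is a time at which $x^0_t$ lies in it. We then use the local coordinate $\tau_t:=x^0_t/\Lambda-5j\in[0,5)$.

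Fix a smooth nondecreasing function $\Theta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.
Define $b(\tau):=\Theta(\tau)\Theta(5-\tau)$, which equals $1$ on $[1,4]$, and $\psi(\tau)\in\R^k$ by
\[
\psi_i(\tau):=\epsilon\,\Theta\big(k(\tau-2)-i+1\big).
\]
Thus, $\psi_i$ rises from $0$ to $\epsilon$ on the interval $I_i:=(2+\frac{i-1}k,\,2+\frac ik)$, and $\|\psi\|\leq\rho_0/8$.
With orthogonal matrices $O_1,\dots,O_J\in\R^{2k\times2k}$, let
\begin{align}\label{eq:hard}
\begin{split}
\xi_{t+1}&=12\xi_t-12\,\Theta(1-x^0_t/\Lambda)\sat(\xi_t)+8b(\tau_t)O_j\varphi_t+\sat(u'_t),\\
\varphi_t&:=\big(\sat(\xi'_t),\psi(\tau_t)\big),
\end{split}
\end{align}
where $\xi'$ consists of the first $k$ entries of $\xi$.
The third term refers to the cell $j$ that contains $x^0_t$ and is absent outside the cells. The second term vanishes in the cells.

\textbf{2) Assumptions and divergence}\\
The steady-states are $x^{\mathrm{s}}=(\theta,0)$ and $u^{\mathrm{s}}=(\theta,-8bO_j(0,\psi))$, where the second block of $u^{\mathrm{s}}$ has norm at most $\rho_0$.
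Only one entry of $\psi$ varies at a time, so its first two derivatives are bounded by $c\rho_0$.
As $\rho_0\leq\Lambda$, the curve $\zs$ is $c$-Lipschitz, and the linearizations satisfy $\|A\|\leq c$, $B=C=I$, and $D=0$.
Assumption~\ref{ass:lin} holds with $F=H=-A$ and $S^{-1}=\left[\begin{smallmatrix}0&I\\I&I-A\end{smallmatrix}\right]$.
Assumption~\ref{ass:start} holds since $A=0$ at $\theta=0$.

If $\rho_0=\rho$, all saturations are inactive on the convex set $\{|u^0-x^0|\leq2\rho,\ \|u'\|\leq2\rho,\ \|\xi\|\leq\rho\}\supseteq\cT$, and the second derivative of $f$ is bounded there by $c/\Lambda$.
If $\rho_0=c_1/\kappa$, it is bounded everywhere by $c/\rho_0$.
In both cases, the bound is at most $c\kappa/c_1\leq\kappa$ for large $c_1$, so Assumption~\ref{ass:smooth} holds.

Equation~\eqref{eq:hard} always implies $\|\xi_{t+1}\|\geq12\|\xi_t\|-39\rho_0$.
Hence, the state diverges once $\|\xi_t\|>4\rho_0$, whatever the inputs.
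At a visit, $\|\xi_{t+1}\|\geq4\|\xi_t\|-4\rho_0$, so $\|\xi_t\|>2\rho_0$ already causes divergence.
A trajectory that does not diverge therefore satisfies
\begin{align}\label{eq:unsat}
\varphi_t=(\xi_t',\psi(\tau_t)),\qquad\|\varphi_t\|<4\rho_0\qquad\text{at every visit.}
\end{align}

\textbf{3) Amplification of unexplored directions}\\
Fix the random seed of the controller, and draw the $O_j$ independently from the Haar measure.
We regard each visit as a query that reveals $O_j\varphi_t$.
Every query is a function of the earlier answers.
By invariance of the Haar measure and induction over the queries, the $O_j$ are, given the answers so far, independent and uniform among the orthogonal matrices consistent with them.

Let $t$ be one of the first $\lfloor k/8\rfloor$ visits to cell $j$.
Let $V$ be the span of the vectors $\varphi$ from the earlier visits to this cell, and define
\[
V^+:=V+\operatorname{span}\{\varphi_t\},\qquad a_t:=\operatorname{dist}(\varphi_t,V).
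\]
If $a_t>0$, then
\[
\xi_{t+1}=\bar\xi+8b(\tau_t)a_tg,
\]
where $\bar\xi$ is determined by the earlier answers and $g$ is conditionally uniform on the unit sphere of $(O_jV)^\perp$.
Let $\mathcal{Y}$ be the subspace of $\R^k\times\{0\}$ that is orthogonal to $O_jV$, $V^+$, and $\bar\xi$, and let $\Pi$ be the orthogonal projection onto $\mathcal{Y}$.
This subspace is determined before the answer, and $\dim\mathcal{Y}\geq3k/4$.

By~\cite[Lemma 2.2]{dasgupta}, the projection of a uniform unit vector in dimension $d$ onto a subspace of dimension $d'<d$ has squared norm at most $\vartheta d'/d$ with probability at most $\exp(d'(1-\vartheta+\ln\vartheta)/2)$, for $0<\vartheta<1$.
With $\vartheta=1/6$ and $d\leq2k$, the event $\|\Pi g\|<1/4$ has conditional probability at most $e^{-k/3}$.
Call the cell \emph{regular} if this event occurs at none of its first $\lfloor k/8\rfloor$ visits.
A cell fails to be regular with probability at most $(k/8)e^{-k/3}\leq1/4$.
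By Markov's inequality, with probability at least $1/2$, at least $J/2$ cells are regular.

Suppose that the trajectory does not diverge, that $t$ and $t+1$ are among the first $\lfloor k/8\rfloor$ visits to a regular cell, and that $b(\tau_t)=1$ and $a_t>0$.
By~\eqref{eq:unsat}, $\varphi_{t+1}$ and $\xi_{t+1}$ have the same first $k$ entries. Since $\mathcal{Y}$ is orthogonal to $V^+$ and $\bar\xi$,
\begin{align}\label{eq:double}
a_{t+1}\geq\|\Pi\varphi_{t+1}\|=\|\Pi\xi_{t+1}\|=8a_t\|\Pi g\|\geq2a_t.
\end{align}

\textbf{4) Number of visits}\\
Suppose that $x^0_T\geq\ell/2$ and that the trajectory does not diverge.
We show that every regular cell is visited more than $k/8$ times before $T$.
Otherwise, one of its $k$ intervals $I_i$ is never entered before $T$.
Let $t\leq T$ be the first time at which $x^0$ is at or beyond the right end of this interval.
At all earlier times, $x^0$ was at or before its left end.

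Since $x^0$ changes by at most $3\rho_0\leq\Lambda/(i_0+1)$ per step, the times $t,\dots,t+i_0$ are visits to the cell with $\tau\in[1,4]$.
In particular, they precede $T$ and are among the first $\lfloor k/8\rfloor$ visits.
The entry $\psi_i$ of $\varphi$ equals $\epsilon$ at time $t$ and was zero at all earlier visits, so $a_t\geq\epsilon$.
By~\eqref{eq:double},
\[
\|\varphi_{t+i_0}\|\geq a_{t+i_0}\geq2^{i_0}\epsilon\geq4\rho_0,
\]
which contradicts~\eqref{eq:unsat}.

Consequently, if $T<Jk/16$, the controller fails with probability at least $1/2$.
Now $k\geq m/4$, $J\geq\ell/(20\Lambda)$, and $\kappa\Lambda\leq c(1+\min\{\kappa\rho,1\}\log2m)$.
For large $\Gamma_0$,~\eqref{eq:lower} therefore implies that $T<Jk/16$ or that~\eqref{eq:trivial} is violated.
Averaging over the seed and applying Fubini's theorem yields fixed matrices $O_1,\dots,O_J$ for which the failure probability is at least $1/2$.
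\end{proof}

Theorem~\ref{thm:lower} does not require the controller to stay in $\cT$. A controller that arrives too early loses boundedness.
Combining both theorems gives the statement announced in~\eqref{eq:law}.

\begin{cor}\label{cor}
Let $r(\theta)=\theta e_1$, $\Gamma\geq\Gamma_0$, $n,p\geq m$, $\delta\leq\bar\delta$, and $\ell\geq2\rho+\Gamma_0\log(2m)/\kappa$.
Let $T^*$ be the least time in which a single controller completes the transfer for all systems of these dimensions that satisfy Assumptions~\ref{ass:smooth}--\ref{ass:start}. Then
\[
\frac1{\Gamma_0}\Big(\frac\ell\rho+\frac{m\kappa\ell}{1+\min\{\kappa\rho,1\}\log2m}\Big)\leq T^*\leq2\bar c\Big(\frac\ell\rho+m\kappa\ell\Big).
\]
\end{cor}
\begin{proof}
Zero noise is admissible, so Theorem~\ref{thm:lower} gives the first inequality.
We may assume $\Gamma_0\geq2$. Then $\kappa\ell\geq1$, and Theorem~\ref{thm:upper} gives the second.
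\end{proof}

The noise level in Theorem~\ref{thm:upper} decreases with $m$. Some such decrease is also necessary.

\begin{prop}\label{prop:noise}
For a sufficiently large absolute constant $\Gamma_0$, let $\Gamma\geq\Gamma_0$, $n=2$, $m\geq2$, $p=m+1$, $0<\delta\leq\rho\leq1/\kappa$, and $\ell\geq\Gamma_0/\kappa$.
If a deterministic controller completes the transfer in time $T$ for all systems satisfying Assumptions~\ref{ass:smooth}--\ref{ass:start}, then
\[
T+\log_2\frac\rho\delta+4\geq\frac12\exp\Big(\frac{(m-1)\delta^2}{8\rho^2}\Big).
\]
\end{prop}
\begin{proof}
For a unit vector $g\in\R^{m-1}$ and $\Lambda=c_1/\kappa$, consider the system with scalar $\xi$ given by
\[
x^0_{t+1}=u^0_t,\qquad\xi_{t+1}=-2\Theta(x^0_t/\Lambda)\xi_t+g^\top u'_t+w_t,\qquad y_t=(x^0_t,u'_t,\xi_t).
\]
Its steady-states are $x^0=u^0=\theta$, $\xi=0$, $u'=0$.
The matrix $S$ has a uniformly bounded inverse because $1+2\Theta\geq1$.
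Bounded gains achieve $A+BF=A+HC=0$, and $A=0$ at $\theta=0$.
On the convex set $\{|\xi|\leq\rho\}$, the second derivative is at most $c/\Lambda$.
Hence, the assumptions hold for large $c_1$ and $\Gamma_0$.

Run the controller on the auxiliary system in which $g^\top u'_t+w_t$ is replaced, for $t\geq0$, by $\pm\delta/2$, with the sign chosen such that $|\xi_{t+1}|=2\Theta(x^0_t/\Lambda)|\xi_t|+\delta/2$.
The resulting trajectory does not depend on $g$.
While it satisfies~\eqref{eq:spec} at times $t\geq T$, we have $x^0_t\geq\ell-\rho\geq\Lambda$, so $|\xi_t|$ at least doubles in each step.
It therefore violates~\eqref{eq:spec} for the first time at some $t_1\leq T+\log_2(\rho/\delta)+4$.

If some $g$ satisfied $|g^\top u'_t|\leq\delta/2$ for all $t<t_1$, this trajectory would arise up to time $t_1$ from the corresponding system with admissible noise, which is impossible.
For $t<t_1$, we have $\|u'_t\|\leq\rho$.
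A uniform unit vector in $\R^d$ satisfies $g^\top e_1\geq\vartheta$ with probability at most $e^{-d\vartheta^2/2}$, for $0\leq\vartheta<1$~\cite[Lemma 2.2]{ball}.
A union bound thus gives $2t_1\exp(-(m-1)\delta^2/(8\rho^2))\geq1$.
\end{proof}

For $\kappa\rho\leq1/\sqrt m$, Theorem~\ref{thm:upper} tolerates noise of order $\rho/\sqrt m$.
By Proposition~\ref{prop:noise}, no deterministic controller whose transfer time is polynomial in $m$ can exceed this level by more than a factor of order $\sqrt{\log m}$.

\section{Example}\label{sec:example}
Consider a nonlinear unit with a recycle through a lossy transport line of arbitrary length,
\begin{align*}
x_{1,t+1}&=\phi(x_{1,t})+a^\top x_t+u_t,\\
x_{i+1,t+1}&=\tfrac12x_{i,t},\quad i=1,\dots,n-1,\qquad y_t=x_{1,t}.
\end{align*}
The order $n$, the vector $a$ with $\|a\|\leq1/4$, and the function $\phi$ are unknown.
We assume that $\phi(0)=\phi'(0)=0$, that $|\phi'|\leq3$, and that $\phi'$ is $\kappa$-Lipschitz.
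For $r(\theta)=\theta$, the steady-states satisfy $x^{\mathrm{s}}_i=2^{1-i}\theta$. They are unstable wherever $\phi'(\theta)=3$.

The gains $F=-(\phi'(\theta)e_1+a)^\top$ and $H=-\phi'(\theta)e_1$ give $\|A+BF\|\leq1/2$ and $\|A+HC\|\leq3/4$, and $\|A\|\leq3/4$ at $\theta=0$.
Forward substitution along the line bounds $S^{-1}$ independently of $n$.
Thus, Assumptions~\ref{ass:smooth}--\ref{ass:start} hold with $\lambda=3/4$ and an absolute $\Gamma$.
By Theorem~\ref{thm:upper}, a single controller with a data window of fixed length completes the transfer in $O(1+\ell/\rho+\kappa\ell)$ steps for every $n$.

The scheme of~\cite{source} needs state measurements and a window of length $N\geq n+2$.
Its analysis bounds the identification error by the norm of the linearization residuals divided by $\sigma_{\min}(Z_t)$, where $Z_t$ has the columns $(x_k,u_k,1)$ from the window.
Suppose that there is no noise and that $x_1$ varies by at most $\vartheta$ within every window.
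Since $x_{n,t}=2^{1-n}x_{1,t-n+1}$, the row of $Z_t$ that belongs to $x_n$ is nearly a multiple of the row of ones, and
\[
\sigma_{\min}(Z_t)\leq2^{1-n}\sqrt N\,\vartheta.
\]
The Taylor bound on the residuals is $\sqrt N\kappa\vartheta^2/2$, so the resulting error bound is at least $2^{n-2}\kappa\vartheta$.
It is below one only if $\vartheta<2^{2-n}/\kappa$, in which case the number of steps per unit distance is exponential in $n$.
No choice of excitation changes this.
The comparison concerns the guarantee in~\cite{source}, and it does not show that the algorithm itself fails at higher speed.

\section{Conclusion}\label{sec:conclusion}
Under the conditions of Corollary~\ref{cor}, the worst-case time for steering an unknown nonlinear system along its steady-states is of order $\ell/\rho+m\kappa\ell$, up to a factor of at most $\log2m$.
The slow motion required in~\cite{berberich2,source} is thus partly unavoidable, but for fixed $\Gamma$ and $\lambda$ it is governed by the number of inputs.
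This also bears on the choice between direct and indirect methods.
Certifying a full one-step state model can take exponentially long in the system order, whereas a multi-step closed-loop response can be learned in $O(m)$ steps and suffices for control.

Several limitations remain.
The logarithmic gap is open when $\kappa\rho\log2m$ is large, and we have not determined the optimal dependence on $\Gamma$ and $\lambda$.
The constants are conservative, and we have not evaluated the scheme numerically.
Finally, the reference curve must be feasible, so unreachable setpoints, which tracking MPC can handle, are not covered.

\end{document}
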